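# THE ORDER OF DIRECTIONAL DERIVATIVES NEEDED TO FIND LAGRANGIAN MULTIPLIERS EXACTLY

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The Lagrangian multipliers of a concave maximum problem are the shadow prices of its constraints, and one usually wants their values as well as their existence. If the functions are differentiable and an optimum is known, finitely many first derivatives suffice to find them. Otherwise the multipliers are still determined by directional derivatives, but through one inequality for every direction.

Oniki [7] treated the nondifferentiable case by directional derivatives of higher orders, each being the derivative of the preceding one with respect to its increment.¹ He gave a recursive test which is necessary and sufficient for multipliers to exist.² Its $i$-th step uses derivatives of order $i$, and it ends at some step $k$ on a subspace of some dimension $q$. There the multipliers come from a separation theorem. One may therefore ask whether they can be *found* from finitely many values of the same derivatives, and whether the order $k$, which decides their existence, is enough for this.

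The closest earlier work concerns finding one supergradient of a function of $n$ variables. Nesterov's lexicographic derivative [6] does this with directional derivatives of orders up to $n$. Khan and Yuan [3] showed that four first-order values suffice when $n=2$, and that their formula does not extend directly to more variables. Audet and Hare [1] reconstructed polyhedral subdifferentials from first-order values. Lee, Sidford, and Vempala [4] obtained approximate subgradients from function values at random points. We know of no published determination of the order which an exact finite procedure must use in general, either for supergradients or for multipliers.

The present paper determines this order. The functions are finite and concave on $R^n$, and the optimum is given. A procedure asks for exact values of derivatives, choosing each question in the light of the earlier answers. It must return an exact multiplier after finitely many questions, whose number may depend on the problem. If the directions, subspaces, and index sets of Oniki's recursion are also given, the least sufficient order is as follows (Theorem 3).³

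| | $q=1,2$ | $q\ge 3$ |
|---|---|---|
| deterministic procedures | $k$ | $k+q-2$ |
| random procedures | $k$ | $k+1$ |

In particular, when $n\ge3$ and the test ends at its first step, existence is settled at the first order, but a deterministic procedure needs order $n-1$. If the recursion is not given, and $k\ge2$, $q\ge1$, $k+q\ge4$, no order is sufficient (Theorem 4). The negative results hold already for one linear constraint with a unique multiplier. They persist if values and derivatives at all other points may be used (Corollary 2). They concern exact answers only, and do not exclude approximation.

The positive results, in Sections II and III, combine ideas from [3], [6], and [7]. The main work lies in the lower bounds. Section IV treats $k=1$, and shows also that derivatives of order $r\le n-1$ yield deterministically $r+1$ linear equations for a supergradient, and no more (Corollary 1). Section V shows that each further step of the recursion costs exactly one order.

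## II. Preliminaries: Directional Derivatives and the Faces of a Convex Set

1\. The letter $K$ will always denote a nonempty compact convex set, and $B$ the closed unit ball. Distance and convergence of sets are meant in the sense of Hausdorff. Write

$$h_K(u)=\max_{v\in K}u\cdot v,\qquad K[u]=\{v\in K\mid u\cdot v=h_K(u)\},$$

and $K[u_1,\dots,u_i]=K[u_1,\dots,u_{i-1}][u_i]$. An empty list of vectors leaves $K$ unchanged.

For a finite concave function $\varphi$, let $d\varphi(\bar x;u)$ be its one-sided derivative at $\bar x$ with increment $u$. As in [7], $d^i\varphi(\bar x,u_1,\dots,u_{i-1};u_i)$ is the derivative of $d^{i-1}\varphi(\bar x,u_1,\dots,u_{i-2};\cdot)$ at $u_{i-1}$ with increment $u_i$. Let $K$ be the subdifferential of $-\varphi$ at $\bar x$, so that $-K$ is the set of supergradients of $\varphi$.

The directional derivative of a finite convex function is the support function of its subdifferential, and $\partial h_K(u)=K[u]$ (see [8, §23]). Hence

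(1) $$-d^i\varphi(\bar x,u_1,\dots,u_{i-1};u_i)=h_{K[u_1,\dots,u_{i-1}]}(u_i).$$

We call $(u_1,\dots,u_i)$ a *question of order $i$ about $K$*, and the right side of (1) its *answer*. Every $K$ arises in this way, from $\varphi=-h_K$ and $\bar x=0$.

An *$r$-frame* is an orthonormal sequence $U=(u_1,\dots,u_r)$. Write $Uv=(u_1\cdot v,\dots,u_r\cdot v)$. Then $K[U]$ is the set on which $Uv$ attains its lexicographic maximum over $K$.

LEMMA 1: Let $r\le n$. For every question of order at most $r$ there is an $r$-frame $U$, independent of $K$, such that the lexicographic maximum of $Uv$ over $K$ determines the answer.

Proof: Orthonormalize the vectors $u_1,\dots,u_i$ of the question in their given order, discarding each which depends linearly on its predecessors. Complete the result to an $r$-frame $U$. Since $u_1,\dots,u_l$ are constant on $K[u_1,\dots,u_l]$, orthonormalization does not change the successive faces. Thus the answer is $u_i\cdot p$ for any $p\in K[U]$, and $u_i$ lies in the span of $U$. (QED)

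2\. We next obtain points of $K$ from answers. The case $r=1$ of the following lemma is due to Khan and Yuan [3]. The general case applies it to a face of the kind used in [6].

LEMMA 2: Let $u_1,\dots,u_{r+1}$ be orthonormal. Then $r+3$ questions of order at most $r$ give numbers $c_1,\dots,c_{r+1}$ such that some $v\in K[u_1,\dots,u_{r-1}]$ satisfies $u_i\cdot v=c_i$ for all $i$.

Proof: The constant values of $u_1,\dots,u_{r-1}$ on $F=K[u_1,\dots,u_{r-1}]$ are the answers to $r-1$ questions. Let $G$ be the image of $F$ under $v\mapsto(u_r\cdot v,\,u_{r+1}\cdot v)$. The four values $h_F(\pm u_r)$, $h_F(\pm u_{r+1})$ give the rectangle circumscribed about $G$. It suffices to show that its center belongs to $G$.

After translation the rectangle is $[-a_1,a_1]\times[-a_2,a_2]$. As $G$ meets all four sides,

$$h_G(w)\ge\big|\,|w_1|a_1-|w_2|a_2\,\big|\ge0\quad\text{for all }w.$$

Hence $0\in G$. (QED)

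LEMMA 3: Let $K\subset R^q$, $q\ge1$. One can produce finite sets $V^1\subset V^2\subset\dots\subset K$, each from finitely many questions, whose convex hulls converge to $K$. This can be done

(a) with questions of order 1, if $q\le2$;

(b) with questions of order at most $q-1$, if $q\ge3$;

(c) with probability one, with random questions of order at most 2.

Proof: (a) The case $q=1$ is immediate. For $q=2$, find the circumscribed rectangle. If $K$ has no interior, it is a diagonal of this possibly degenerate rectangle. In the nondegenerate case this is detected by measuring the widths of $K$ across the two diagonals.

Otherwise choose $R$ with $K\subset RB$. At stage $s$, evaluate $h_K$ on a finite $(1/s)$-net of the unit circle. Among the first $s$ rational points $v$ of $RB$, admit those for which $u\cdot v\le h_K(u)-2R/s$ throughout the net. Such points satisfy $u\cdot v\le h_K(u)$ for all $u$, and so lie in $K$. Every rational interior point of $K$ is eventually admitted.

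(b) Lemma 2 with $r=q-1\ge2$ gives a point of $K[u]$ for any prescribed unit vector $u$. Let $u$ run through a dense sequence. The support functions of the sets obtained are equicontinuous, and at each term of the sequence they eventually equal $h_K$. Hence they converge to $h_K$ uniformly on the sphere.

(c) Draw the vectors $u$ independently and uniformly from the sphere. With probability one they are dense and $h_K$ is differentiable at each of them, so that each $K[u]$ is a point. The questions $(u,\pm e_l)$, $l=1,\dots,q$, verify this and give the point. Conclude as in (b). (QED)

## III. Procedures for Finding the Multipliers

1\. Consider maximizing $f(x)$ subject to $g_j(x)\ge0$ $(j=1,\dots,m)$, all functions being finite and concave on $R^n$. Let $\bar x$ be feasible, and let $E=\{j\mid g_j(\bar x)=0\}$. A *multiplier* is a vector $y\ge0$, vanishing outside $E$, such that $\bar x$ maximizes $f+\sum y_jg_j$. If one exists, the problem is *reducible* and $\bar x$ is an optimum. With $K_0=\partial(-f)(\bar x)$ and $K_j=\partial(-g_j)(\bar x)$, the maximizing property reads

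(2) $$0\in K_0+\sum_{j\in E}y_jK_j.$$

By (1), the recursion [7, (38)–(45)] takes the following form. Start with $X^1=R^n$, $E^1=E$, and $K_j^1=K_j$. At step $i$, form the convex cone

(3) $$N^i=\{u\in X^i\mid h_{K^i_j}(u)\le0\text{ for all }j\in\{0\}\cup E^i\}.$$

If $N^i=\{0\}$, stop and put $k=i$. Otherwise choose $\bar\xi^i$ in the relative interior of $N^i$, and put

(4) $$K_j^{i+1}=K_j^i[\bar\xi^i],\qquad X^{i+1}=X^i\cap(N^i)^\perp,\qquad E^{i+1}=\{j\in E^i\mid h_{K_j^i}=0\text{ on }N^i\}.$$

The list of the $\bar\xi^i$, $X^i$, and $E^i$ will be called a *run*. Its *type* is $(k,q)$, where $q=\dim X^k$. A *problem of type $(k,q)$* is a reducible problem together with a run of that type. For $k=1$ we have $q=n$, and the run tells nothing beyond $E$.

Oniki's result [7, Theorem 2 and Lemma 7] is that, whichever run is chosen, the problem is reducible if and only if

(5) $$h_{K_0^i}=0\text{ on }N^i\qquad(i=1,\dots,k).$$

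The next lemma is a geometric form of the last step of his argument.

LEMMA 4: In a problem of type $(k,q)$, the sets $K_j^k$ $(j\in\{0\}\cup E^k)$ lie in $X^k$. The convex hull of their union contains $0$ in its interior relative to $X^k$.

Proof: Let $j\in\{0\}\cup E^{i+1}$ and $v\in K_j^{i+1}$. By (4) and (5), $v\cdot u\le0$ on $N^i$, with equality at the relative interior point $\bar\xi^i$. Hence $v\perp N^i$, and the first assertion follows by induction. The second restates $N^k=\{0\}$. (QED)

2\. We now specify what it means to find a multiplier.

PROCEDURE OF ORDER $r$ $(r\ge1)$: A rule which, from its input and the answers received so far, either asks a question of order at most $r$ about one of the $K_j$, or stops and returns a vector $y$. Unless stated otherwise, the input consists of $n$, $m$, $\bar x$, and the run.

A *deterministic* procedure may be any such rule. In a *random* procedure the rule depends also on a random seed, and is a Borel function of the seed and the answers. A procedure *solves* a problem if it stops after finitely many questions and returns a multiplier. A random procedure must do so with probability one.

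THEOREM 1: All problems of type $(k,q)$ are solved by a deterministic procedure of order $k$ if $q=1,2$, and of order $k+q-2$ if $q\ge3$. For $q\ge3$ they are also solved by a random procedure of order $k+1$.

Proof: A question of order $i$ about $K_j^k$ is a question of order $k-1+i$ about $K_j$. Apply Lemma 3 in $X^k$ to each $K_j^k$, $j\in\{0\}\cup E^k$. By Lemma 4, at some finite stage the sets $V_j$ obtained are nonempty and the convex hull of their union contains a neighborhood of $0$ in $X^k$. Stop at the first such stage.

Take $v\in V_0$. For small $t>0$ we may write $-tv=\sum_j\lambda_jw_j$, with $\lambda_j\ge0$ and $w_j\in\operatorname{conv}V_j$. Then

$$0=\frac{tv+\lambda_0w_0}{t+\lambda_0}+\sum_{j\in E^k}\frac{\lambda_j}{t+\lambda_0}\,w_j .$$

By (2), the numbers $y_j=\lambda_j/(t+\lambda_0)$, completed by zeros outside $E^k$, form a multiplier. (QED)

## IV. Lower Bounds When the Recursion Ends at Its First Step

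1\. The lower bounds will use the problems

(6) $$\Pi(K):\quad\text{maximize }-h_K(x)\ \text{ subject to }\ -e_1\cdot x\ge0,\qquad\bar x=0.$$

Here $K_0=K$ and $K_1=\{e_1\}$. Thus $y\ge0$ is a multiplier exactly when $-ye_1\in K$. By (3) and (5), the problem is of type $(1,n)$ exactly when

(7) $$h_K(u)>0\quad\text{for all }u\ne0\text{ with }e_1\cdot u\le0 .$$

If (7) holds and $K$ lies in a hyperplane, the multiplier is unique. Otherwise the hyperplane would contain the first axis, and its normal would violate (7).

An example is the unit ball $S_y$ of the hyperplane $e_1\cdot v=-y$, centered at $-ye_1$, where $y>0$. It satisfies (7), and the multiplier is $y$.

2\. Against a deterministic procedure we shall construct $K$ while the questions are being asked, as in the method of resisting oracles [5]. We keep $K$ in a flat of dimension $r+1$ which the answers never fix. Since the questions may go on forever, the construction must also survive a passage to the limit. Lexicographic inequalities are not closed conditions, and we therefore replace them by stronger ones which are.

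Fix $1\le r\le n-2$. An *entry* $b$ consists of an $r$-frame $U^b=(u_1^b,\dots,u_r^b)$, a point $p_b$, and a number $M_b>0$. Define

(8) $$t_i^b(v)=u_i^b\cdot(v-p_b),\qquad \Phi_i^b(v)=t_i^b(v)-M_b\sum_{l<i}|t_l^b(v)|^{1/2},$$

$$Z_b=\{v\mid\Phi_i^b(v)\le0\text{ for }i=1,\dots,r\}.$$

The set $Z_b$ is closed. At each of its points the first nonzero $t_i^b$, if there is one, is negative. This last property is preserved by convex combinations. Consequently:

(9) If $K$ is the convex hull of a compact subset of $Z_b$, and contains a point at which all $t_i^b$ vanish, then the lexicographic maximum of $U^bv$ over $K$ is $U^bp_b$.

Let $j(U,U')$ be the number of leading vectors common to two frames. A *position* consists of an $(r+1)$-dimensional flat $H$ and a finite nonempty list of entries, with distinct frames and with all $p_a\in H$, such that

(10) for $a\ne b$ and $j=j(U^a,U^b)$,
$$t_i^b(p_a)=0\quad(i\le j),\qquad\Phi_i^b(p_a)<0\quad(j<i\le r);$$

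(11) the vectors of each frame are *independent on $H$*, that is, their projections on the subspace parallel to $H$ are linearly independent.

In a position, every $p_a$ lies in every $Z_b$.

LEMMA 5: Given a position and $\delta>0$, every $(r+1)$-flat $H'$ sufficiently near $H$ carries a position with the same frames and the same functions (8), in which each $p_a$ has moved by less than $\delta$.

Proof: By (11), the flat $\{t_1^a=\dots=t_r^a=0\}$ meets $H$ transversally at $p_a$. It therefore meets every nearby $H'$ near $p_a$. Move $p_a$ to such a point of intersection. This leaves (8) unchanged. The equations in (10) persist because they involve only vectors of $U^a$. The strict inequalities and (11) persist by continuity. (QED)

Call $H$ *general* for a finite family of frames if every linearly independent set of at most $r+1$ of their vectors is independent on $H$. Such flats are dense, since only finitely many proper algebraic conditions are excluded.

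LEMMA 6: Let a position be given, and let $U$ be a frame not in its list. Suppose that $H$ is general for the listed frames together with $U$. Then for every $\delta>0$ an entry $(U,p,M)$ can be added to the position, with $p$ within $\delta$ of one of the old points.

(The proof is in Appendix A.)

LEMMA 7: Let $1\le r\le n-2$, let $S$ be a unit ball of an $(r+1)$-flat, and let $\varepsilon>0$. For any deterministic rule asking questions of order at most $r$ about one set, one of the following holds.

(a) There is a set $K$, lying in an $(r+1)$-flat and within $\varepsilon$ of $S$, on which the rule never stops.

(b) There are a nonempty open family of $(r+1)$-flats $H$, and polytopes $K_H\subset H$ within $\varepsilon$ of $S$, on all of which the rule stops with the same output.

Proof: Let $o$ be the center of $S$. Choose finitely many distinct points $p_a=o+w_a$ of its relative boundary whose convex hull is within $\varepsilon/2$ of $S$. For each, take a frame parallel to $S$ and beginning with $w_a$. Since $w_b\cdot(w_a-w_b)<0$ for $a\ne b$, sufficiently large $M_a$ make these entries a position.

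By Lemma 1 we may suppose that at stage $s=1,2,\dots$ the rule names a frame $U$ and is told the lexicographic maximum of $Uv$. If $U$ is not yet listed, move to a general flat by Lemma 5 and add $U$ by Lemma 6, taking $\delta=\varepsilon2^{-s-2}$ in both. Now $U=U^b$ for some entry $b$, and we answer $U^bp_b$. Later stages change neither this vector nor $Z_b$.

Because $\sum_s2\varepsilon2^{-s-2}=\varepsilon/2$, the convex hull of the points stays within $\varepsilon/2$ of the initial hull, and hence within $\varepsilon$ of $S$.

If the rule stops, apply Lemma 5 once more with the next value of $\delta$. For each nearby flat $H$, let $K_H$ be the convex hull of the moved points. By (9), all the answers were correct for $K_H$. This gives (b).

If the rule never stops, each $p_a$ converges to a point $p_a^\infty$. It lies in every $Z_b$, and all $t_i^a$ vanish there. Let $K$ be the convex hull of the closure of the set of these limits. Any $r+3$ of the limits are affinely dependent, so $K$ lies in an $(r+1)$-flat. Since each $Z_b$ is closed, (9) shows that all the answers were correct for $K$. This gives (a). (QED)

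3\. We can now treat the problems of type $(1,n)$.

THEOREM 2: Let $n\ge3$, and consider the problems $\Pi(K)$ of type $(1,n)$ with a unique multiplier.

(a) No deterministic procedure of order $n-2$ solves all of them.

(b) Every random procedure of order 1 has, on one of them, probability zero of returning the multiplier.

Proof: (a) Apply Lemma 7 with $r=n-2$, $S=S_1$, and $\varepsilon=1/2$. We have $h_S(u)\ge|u|$ when $e_1\cdot u\le0$. Hence all the sets in the lemma satisfy (7), and they lie in hyperplanes. In the first alternative the procedure does not stop. In the second it returns the same $y$ for all $K_H$. Some hyperplane of the open family misses $-ye_1$, and for that hyperplane $y$ is not a multiplier.

(b) See Appendix B. (QED)

Corollary 1: Let $1\le r\le n-1$. From finitely many derivatives of order at most $r$ of a finite concave function at $\bar x$, a deterministic rule can always find $r+1$ independent linear equations satisfied together by some supergradient at $\bar x$. If $r\le n-2$, no such rule always finds $r+2$, even if it may choose their coefficients. In particular, for $n\ge2$ the least order which yields a supergradient deterministically is $n-1$.

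Proof: The first assertion is Lemma 2. For the second, $r+2$ independent equations define a flat of dimension $n-r-2$. Such a flat is missed by a dense family of $(r+1)$-flats. Apply Lemma 7. (QED)

(Remark: Suppose that the function is the optimal value of a concave program, regarded as a function of its resources. Its supergradients are then the vectors of shadow prices, and each further order of differentiation fixes exactly one more linear relation among the prices.)

## V. The Least Order for Problems of Any Type

1\. The following construction makes $K$ a face of a larger set, all of whose other exposed faces, apart from the whole set, are polytopes with rational vertices. We call such polytopes *rational*.

LEMMA 8: Let $\nu$ be a unit vector and $K\subset\nu^\perp$. There is a compact convex set $K^\nu$ with $h_{K^\nu}(\nu)=0$ and $K^\nu[\nu]=K$ such that, whenever $u$ is not a nonnegative multiple of $\nu$,

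(a) $h_{K^\nu}(u)>h_K(u)$;

(b) $K^\nu[u]$ is a rational polytope, which can be found by a Borel rule from $\nu$, $u$, and finitely many values of $h_K$.

Proof: For $l=1,2,\dots$, let

$$D_l=K+2^{-l}(B\cap\nu^\perp)-4^{-l}\nu .$$

The values $h_K(\pm e_i)$ give a number $R$ such that all $D_l+B$ lie in $RB$. Fix an enumeration of the rational polytopes, and a finite $(4^{-l}/8R)$-net of the unit sphere. Let $P_l$ be the first polytope which lies in $RB$ and whose support function differs from $h_{D_l}$ by at most $4^{-l}/4$ on the net. Then $P_l$ is determined by $\nu$ and finitely many values of $h_K$. Writing $u'$ for the projection of $u$ on $\nu^\perp$, we have for all $u$

(12) $$\big|\,h_{P_l}(u)-h_K(u)-2^{-l}|u'|+4^{-l}u\cdot\nu\,\big|\le\tfrac12\,4^{-l}|u| .$$

Since $P_l\to K$, the set $K\cup P_1\cup P_2\cup\cdots$ is compact. Let $K^\nu$ be its convex hull. By (12), $h_{P_l}(\nu)<0$ for all $l$, which proves the assertions about $\nu$.

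If $u$ is not a nonnegative multiple of $\nu$, then either $u'\ne0$ or $u=-|u|\nu\neq0$. In both cases there is an $l$ for which

$$\gamma=2^{-l}|u'|-4^{-l}\big(u\cdot\nu+\tfrac12|u|\big)>0 .$$

By (12), $h_{P_l}(u)\ge h_K(u)+\gamma$, which gives (a). Also, (12) gives $h_{P_i}(u)\le h_K(u)+2^{1-i}|u|$ for every $i$. Choose $L\ge l$ with $2^{-L}|u|<\gamma$. Then $K^\nu[u]$ is the face in direction $u$ of $\operatorname{conv}(P_1\cup\dots\cup P_L)$, which gives (b). (QED)

LEMMA 9: Let $\nu\perp e_1$ and $K\subset\nu^\perp$. Suppose that $\Pi(K)$, regarded as a problem on the space $\nu^\perp$, is of type $(k,q)$.

(a) $\Pi(K^\nu)$ has the same multipliers and is of type $(k+1,q)$. A run for it consists of $\bar\xi^1=\nu$, followed by the run for $\Pi(K)$.

(b) If $r\ge2$, every question of order at most $r$ about $K^\nu$ can be answered by a Borel rule from $\nu$ and finitely many questions of order at most $r-1$ about $K$.

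Proof: (a) The multipliers agree because $-ye_1\in\nu^\perp$ and $K^\nu\cap\nu^\perp=K$. Let $y$ be one of them. If $e_1\cdot u\le0$, then $h_K(u)\ge-ye_1\cdot u\ge0$. Lemma 8 therefore shows that, for $\Pi(K^\nu)$, the cone $N^1$ is the ray through $\nu$. The constraint function vanishes on this ray. Thus (4) retains the constraint and gives $X^2=\nu^\perp$, $K_0^2=K$, $K_1^2=\{e_1\}$.

(b) Leading zero vectors may be deleted, and a question consisting of zero vectors has answer zero. If the first vector is a positive multiple of $\nu$, then either the question has order 1 and answer zero, or its remaining vectors form a question about $K$. For any other first vector, Lemma 8(b) gives the whole face, and hence the answer. (QED)

Call the answer to $(u_1,\dots,u_i)$ *rational* if it equals $u_i\cdot v$ for some rational vector $v$. Answers about $K_1=\{e_1\}$ are always rational.

LEMMA 10: Fix a deterministic or random procedure and its input, with $m=1$. There are a countable set $Y$ of numbers and a countable set $W$ of unit vectors with the following properties.

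(a) If $y\notin Y$, then with probability one no sequence of rational answers leads the procedure to return $y$.

(b) If the unit vector $\nu$ is not in $W$, then with probability one no sequence of rational answers leads it to ask a question whose first nonzero vector is a positive multiple of $\nu$.

Proof: Fix a finite sequence of rational vectors and use them in turn to answer the questions. The next action depends only on the seed. Put into $Y$ each number which it returns with positive probability. Put into $W$ each unit vector which, with positive probability, is the direction of the first nonzero vector of the question asked. Each of these collections is countable, and there are countably many finite sequences of rational vectors. (QED)

2\. The bounds of Theorem 1 can now be shown to be exact.

THEOREM 3: Let $k,q\ge1$, and suppose that the run is given. The least order of a procedure solving all problems of type $(k,q)$ is

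(a) $k$ if $q\le2$, for deterministic and for random procedures;

(b) $k+q-2$ if $q\ge3$, for deterministic procedures;

(c) $k+1$ if $q\ge3$, for random procedures.

A procedure of lower order fails on a problem with $k+q-1$ variables, one linear constraint, and a unique multiplier. If the procedure is random, the problem can be chosen so that its probability of success is zero.

Proof: Sufficiency is Theorem 1.

For $K\subset R^q$ satisfying (7), define $K^{(1)}=K$ and $K^{(i+1)}=(K^{(i)})^{e_{q+i}}\subset R^{q+i}$. By Lemma 9(a), $\Pi(K^{(k)})$ is of type $(k,q)$ and has the same multipliers as $\Pi(K)$. Its run does not depend on $K$.

Let $q\ge3$. Applying Lemma 9(b) $k-1$ times converts a procedure of order $k-1+r$ for the problems $\Pi(K^{(k)})$ into one of order $r$ for the problems $\Pi(K)$, with the same outputs. Take $r=q-2$ and use Theorem 2(a) to obtain (b). Take $r=1$ and use Theorem 2(b) to obtain (c).

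In (a) we may suppose $k\ge2$. Applying Lemma 9(b) $k-2$ times converts a procedure of order $k-1$ into one of order 1 for the problems $\Pi(K^{(2)})$. By Lemma 8, all first-order answers about $K^{(2)}$ are rational. Choose $y>0$ outside the set $Y$ which Lemma 10 assigns to the converted procedure, and take $K=S_y$. The only multiplier is $y$, and it is returned with probability zero. (QED)

3\. It remains to examine two features of the setting. The first is that the run is given.

THEOREM 4: Let $k\ge2$, $q\ge1$, and $n=k+q-1\ge3$. Consider a deterministic or random procedure of any order which is told $k$ and $q$ but not the run. There is a problem $\Pi(\hat K)$ on $R^n$, of type $(k,q)$ and with a unique multiplier, on which its probability of returning the multiplier is zero.

Proof: Take $Y$ and $W$ from Lemma 10. Choose $y>0$ outside $Y$. Since $n\ge3$, we can also choose a unit vector $\nu\perp e_1$ outside $W$. Start from $S_y$ in a $q$-dimensional subspace of $\nu^\perp$ containing $e_1$, and apply Lemma 9(a) $k-2$ times. This gives $K\subset\nu^\perp$ for which the problem on $\nu^\perp$ has type $(k-1,q)$ and sole multiplier $y$. Put $\hat K=K^\nu$.

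By Lemma 8(b), an answer about $\hat K$ is rational unless the first nonzero vector of the question is a positive multiple of $\nu$. By Lemma 10(b), with probability one there is no first such question. All the answers are then rational, and Lemma 10(a) applies. (QED)

The second feature is that questions are asked only at $\bar x$.

Corollary 2: The lower bounds of Theorems 2, 3, and 4 remain true if the procedure may also ask for function values, and derivatives of every order, at points other than $\bar x$. The objective in (6) is then replaced by a concave function with the same derivatives at $\bar x$.

Proof: Regard $R^n$ as $\nu^\perp$ in $R^{n+1}$, with $\nu=e_{n+1}$, and replace $-h_K$ by

$$f(x)=-h_{K^\nu}(x,1).$$

Since $K^\nu[\nu]=K$, we have $\partial(-f)(0)=K$. The multipliers and the runs are therefore unchanged. For $x\ne0$, the value and all derivatives of $f$ at $x$ are determined by the face $K^\nu[(x,1)]$. By Lemma 8(b), this face is found from finitely many first-order questions about $K$. The enlarged procedure can thus be simulated on $\Pi(K)$ by an ordinary one of the same order. (QED)

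## Appendix

### [A] Proof of Lemma 6

Write $U=(u_1,\dots,u_r)$, $j_a=j(U,U^a)$, and $j=\max_aj_a\le r-1$. Among the entries with $j_a=j$, let $c$ maximize $u_{j+1}\cdot p_a$.

The vectors $u_{j+1}$ and $u_{j+1}^c$ are distinct unit vectors orthogonal to $u_1,\dots,u_j$. Either they are opposite, or these $j+2\le r+1$ vectors are linearly independent. As $H$ is general, in both cases there is a vector $z$ parallel to $H$ such that

(a1) $$u_i\cdot z=0\quad(i\le j),\qquad u_{j+1}\cdot z>0,\qquad u_{j+1}^c\cdot z=-\gamma<0 .$$

Put $p=p_c+\tau z$, with $\tau>0$ small. Condition (11) holds for $U$ because $H$ is general. We verify (10) in its two directions.

(i) *The new point and an old entry $b$.* Let $j'=j(U^c,U^b)$, so that $j'=r$ if $b=c$. If $j_b<j$, then $j'=j_b$. If $j_b=j$, then $j'\ge j$. Since $t_i^b(p_c)=0$ for $i\le j'$,

(a2) $$t_i^b(p)=\tau\,u_i^b\cdot z\qquad(i\le j').$$

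By (a1), this vanishes for $i\le j_b$. For $i>j'$ we have $\Phi_i^b(p_c)<0$, and hence $\Phi_i^b(p)<0$ for small $\tau$.

The remaining indices $j_b<i\le j'$ occur only if $j_b=j<j'$. Then $u_{j+1}^b=u_{j+1}^c$, and (a2) gives

$$\Phi_{j+1}^b(p)=-\tau\gamma,\qquad\Phi_i^b(p)\le\tau|z|-M_b(\tau\gamma)^{1/2}\quad(j+1<i\le j').$$

These are negative for small $\tau$. Fix $\tau<\delta/|z|$ small enough for all the finitely many $b$.

(ii) *An old point $p_a$ and the new entry.* Put $t_i(v)=u_i\cdot(v-p)$. For $i\le j_a$, part (i) gives $t_i(p_a)=-t_i^a(p)=0$. We claim that

(a3) $$t_{j_a+1}(p_a)<0 .$$

If $j_a=j$, the left side is $u_{j+1}\cdot(p_a-p_c)-\tau u_{j+1}\cdot z$. This is negative by (a1) and the choice of $c$.

If $j_a<j$, then $j(U^a,U^c)=j_a$, and $u_{j_a+1}=u_{j_a+1}^c$ is orthogonal to $z$. The left side therefore equals $t_{j_a+1}^c(p_a)=\Phi_{j_a+1}^c(p_a)$, which is negative by (10).

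Thus (a3) holds, and it is the required inequality for $i=j_a+1$. For larger $i$, the sum in (8) contains the positive term $|t_{j_a+1}(p_a)|^{1/2}$. A sufficiently large $M$ gives all the remaining inequalities.

### [B] Proof of Theorem 2(b)

We construct a random problem on which every deterministic Borel procedure of order 1 succeeds with probability zero.

For $w\in R^{n-1}$, let

$$\psi(w)=\sum_\alpha\gamma_\alpha\,w^\alpha/\alpha!,$$

where $\alpha$ runs over the multi-indices and the $\gamma_\alpha$ are independent standard normal variables. With probability one the series converges on compact sets with all its derivatives. The values of $\psi$ at finitely many distinct points have a nonsingular normal distribution, because polynomials interpolate arbitrary values at those points.

Put $\sigma(w)=|w|\,(1+\psi(w/|w|))$ and $\sigma(0)=0$. Let $A$ be the event that the $C^2$ norm of $\psi$ on the unit ball is below a small constant. It has positive probability: a far tail of the series has small expected norm, and the finitely many other terms, which are independent of the tail, are small with positive probability.

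On $A$, the Hessian of $\sigma$ at a unit vector $w$ annihilates $w$ and is close to the identity on $w^\perp$. Hence $\sigma$ is convex, and positive away from $0$. It is therefore the support function of a convex body $G$ with $0$ in its interior.

Independently, take $a$ standard normal in $R^{n-1}$ and $y$ uniform on $[1,2]$. Write vectors of $R^n$ as $u=(s,w)$, and define

(b1) $$h(s,w)=\sigma(w+sa)-sy .$$

On $A$, this is the support function of $K=\{(a\cdot b-y,\ b)\mid b\in G\}$. That set satisfies (7), and its only multiplier is $y$.

Fix the seed of the procedure, and answer its questions about $K$ by (b1), whether or not $A$ occurs. We may omit questions about the known constraint, the question $u=0$, and positive multiples of earlier questions. Let $c_1,c_2,\dots$ be the answers. We claim:

(b2) On the event that at least $t$ questions are asked, the distribution of $(a,y,c_1,\dots,c_t)$ is absolutely continuous.

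This holds for $t=0$. Assume it up to $t$, and suppose that another question is asked. The vectors $u_1,\dots,u_{t+1}$ asked so far are functions of $c_1,\dots,c_t$.

The map $\pi_a(s,w)=w+sa$ has kernel spanned by $(1,-a)$. Suppose that $\pi_au_{t+1}$ is zero, or is a positive multiple of an earlier $\pi_au_i$. Then $(1,-a)$ lies in the span of $u_{t+1}$, or of $u_i$ and $u_{t+1}$. For fixed answers this confines $a$ to finitely many lines in $R^{n-1}$. These form a null set, since $n\ge3$.

By the induction hypothesis, therefore, with probability one the new question evaluates $\psi$ at a new point of the sphere. Given $a$, $y$, and the earlier answers, the conditional distribution of $\psi$ is the normal distribution obtained by regression on its values at the earlier points. This follows by conditioning on one answer at a time, since each point is determined by the data preceding it.⁴ The conditional variance at the new point is positive. Thus $c_{t+1}$ has a conditional density, and (b2) follows for $t+1$.

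If the procedure stops after $t$ questions, its output is a Borel function of $c_1,\dots,c_t$. By (b2), this output equals $y$ with probability zero. Sum over $t$, integrate over the seed, and condition on $A$. By Fubini's theorem, for almost every resulting $K$ the random procedure returns the multiplier with probability zero.

## FOOTNOTES

1. These are not the higher derivatives of Taylor's formula. For a differentiable function they all coincide with the first; see [7, (14)].

2. The recursion is akin to the later method of facial reduction of Borwein and Wolkowicz [2].

3. If $q=0$, Lemma 4 gives $0\in K_0$. Then $y=0$ is a multiplier, and no question is needed.

4. This treatment of adaptively chosen observations of a Gaussian element is standard in the average-case theory of computation; see [9].

## ABSTRACT

We determine the order of iterated directional derivatives needed to find an exact Lagrangian multiplier from finitely many exact evaluations. The programs have finite concave functions on $R^n$ and possess multipliers, and the optimum is given. Suppose that Oniki's recursion is also given, and ends at step $k$ on a subspace of dimension $q\ge1$. The least order is $k$ if $q\le2$. If $q\ge3$, it is $k+q-2$ for deterministic procedures and $k+1$ for random ones. If the recursion is withheld, and $k\ge2$ and $k+q\ge4$, no order suffices. The lower bounds hold for one linear constraint with a unique multiplier. For $n\ge2$, finding one supergradient deterministically requires order exactly $n-1$.
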